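\documentclass{amsart}

\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[The Arrow--Hurwicz system without Lagrange multipliers]{Exact convergence conditions and universality of the Arrow--Hurwicz system with primal Tikhonov regularization}
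\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider convex programs in real Hilbert spaces which have a solution, but possibly no Lagrange multiplier and possibly a duality gap. Their degeneracy is measured by the local error $\omega(r)$ of the quadratic penalty with parameter $r$. We study the Arrow--Hurwicz differential system in which only the primal variable carries a Tikhonov term $\eps(t)x$, with $\eps(t)$ and $t\eps(t)$ monotone. For a modulus $w$ decaying more slowly than $1/r$, the primal trajectory converges strongly to the solution of least norm for all programs with $\omega=\OO(w)$ if and only if $w=o(\eps)$. For the programs that have a multiplier, the exact condition is $t\eps(t)\not\to0$. The same conditions suffice for the primal-dual hybrid gradient method with constant step sizes. We then prove that the system is universal: for every algorithm whose iterates depend continuously on the data, there is a single function $\eps$ with which the system solves all the classes $\{\omega=\OO(w)\}$ that the algorithm solves. By contrast, the system with the same Tikhonov term in both variables solves no such class beyond the programs with a multiplier. For semidefinite programs of order $n\geq2$ and $\eps(t)=1/t^{p}$, the exact range of convergence is $p<1/(2^{n}-1)$.
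\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Let $X$ and $Y$ be real Hilbert spaces, and write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for all inner products and norms. Given a proper, convex, and lower semi-continuous function $\Phi:X\times Y\to\RR\cup\{+\infty\}$, we are interested in the convex program
\begin{equation}\tag{P}\label{P}
\min\,\{\Phi(x,0):x\in X\},
\end{equation}
written in the perturbational form of Rockafellar \cite{Roc74}. Our only standing hypothesis is that the minimum is finite and attained. We denote by $S$ the set of solutions and by $\bar{x}=\proj_{S}0$ its element of least norm. The model case is
\begin{equation}\label{model}
\min\,\{f(x):Ax=b\},\qquad
\Phi(x,u)=\begin{cases}f(x)&\text{if }Ax-b=u,\\+\infty&\text{otherwise},\end{cases}
\end{equation}
with $A:X\to Y$ linear and bounded. As $f$ may take the value $+\infty$, this includes conic programming.

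A Lagrange multiplier of \eqref{P} is a vector $\bar{\lambda}\in Y$ such that
\[
\Phi(x,u)+\ip{\bar{\lambda}}{u}\geq\Phi(\bar{x},0)\quad\forall(x,u)\in X\times Y.
\]
The set $M$ of multipliers is often empty. For a smooth objective in \eqref{model}, optimality only places $\nabla f(\bar{x})$ in the closure of the range of $A^{*}$, whereas $M\neq\emptyset$ requires it to lie in the range itself. In finite dimensions, multipliers may fail to exist for semidefinite programs that are not strictly feasible.

Battahi, Chbani, Niederl\"ander, and Riahi \cite{BCNR} approach \eqref{model}, for smooth $f$, through the dynamics of Arrow and Hurwicz \cite{AHU} with a vanishing Tikhonov term in each variable:
\begin{equation}\tag{AHT}\label{AHT}
\begin{cases}
\dot{x}+\nabla f(x)+A^{*}\lambda+\eps(t)x=0\\
\dot{\lambda}+b-Ax+\eps(t)\lambda=0.
\end{cases}
\end{equation}
They obtain decay rates and strong convergence to the saddle point of least norm; see also Cominetti et al.~\cite{CPS} and Bo\c{t} and Nguyen \cite{BN} for general monotone operators. These results presuppose $M\neq\emptyset$. We ask whether such dynamics can find $\bar{x}$ under the sole hypothesis that it exists.

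For \eqref{AHT} the answer is negative, whatever the choice of $\eps$, and the obstacle is the dual Tikhonov term. We therefore delete this term and study
\begin{equation}\tag{AHP}\label{AHP}
(\dot{x}+\eps(t)x,\lambda)+\partial\Phi(x,\dot{\lambda})\ni(0,0),
\end{equation}
which in the model case reads
\[
\begin{cases}
\dot{x}+\partial f(x)+A^{*}\lambda+\eps(t)x\ni0\\
\dot{\lambda}+b-Ax=0.
\end{cases}
\]
The governing operator is no longer strongly monotone and may have no zero at any time $t$. Thus there is no primal-dual viscosity curve with which the trajectory could be compared.

Regularizing only the primal variable is common for inertial primal-dual dynamics. For instance, Li and Xiao \cite{LX} recently proved convergence to $\bar{x}$ for a mixed-order system, with smooth $f$ and in finite dimensions, where $M\neq\emptyset$. Less is known when $M=\emptyset$. Malitsky \cite{Mal} observed that the primal-dual hybrid gradient method acts as a penalty method whose parameter is proportional to the iteration count. He deduced that the averaged iterates approach $S$ if $S\subset\RR^{n}$ is bounded and $f$ is bounded below. Ryu et al.~\cite{RLY} analyze the objective values of Douglas--Rachford splitting in the absence of a duality gap, and Sumin \cite{Sum} treats strongly convex objectives by dual regularization. For methods with an explicit diverging penalty, it is classical that the penalty error should be negligible relative to the Tikhonov parameter; see Vasil'ev \cite{Vas}.

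The works \cite{Mal,Vas} suggest measuring the degeneracy of \eqref{P} by the \emph{penalty gap}
\[
\omega(r)=\Phi(\bar{x},0)-\inf\Big\{\Phi(x,u)+\frac{r}{2}\norm{u}^{2}:\norm{x-\bar{x}}\leq1,\ u\in Y\Big\},\quad r>0.
\]
It always tends to zero, and it is $\OO(1/r)$ exactly when $M\neq\emptyset$. We call a positive function $w$ on $]0,+\infty[$ a \emph{modulus} if $w(r)$ is nonincreasing with limit zero and $rw(r)$ is nondecreasing. Let $\CC(w)$ be the class of all programs \eqref{P}, in arbitrary Hilbert spaces, with $\omega(r)=\OO(w(r))$ as $r\to+\infty$. Every solvable convex program belongs to one of these classes. We say that \eqref{AHP} \emph{solves} $\CC(w)$ if $x(t)\to\bar{x}$ strongly for every program in the class and every trajectory.

Our first main result (Theorem \ref{th:exact}) determines when this happens. If $\eps(t)$ decreases to zero and $t\eps(t)$ is monotone, then
\[
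\eqref{AHP}\text{ solves }\CC(w)\iff
\begin{cases}
w(t)=o(\eps(t))&\text{when $rw(r)$ is unbounded},\\
\lim_{t\to+\infty}t\eps(t)>0&\text{when $rw(r)$ is bounded}.
\end{cases}
\]
No constraint qualification, strong duality, smoothness, or compactness is involved, and no penalty appears in the dynamics. The second line concerns the programs with a multiplier. It shows that the familiar condition $\int^{\infty}\eps=+\infty$ of \cite{CPS} is not sufficient for \eqref{AHP}, and that $\eps(t)=c/t$ is the threshold, every $c>0$ being allowed. Sufficiency rests on an energy defined by an auxiliary minimization, which needs no saddle point. It carries over to the proximal method of multipliers and to the primal-dual hybrid gradient method (Theorem \ref{th:discrete}).

Our second main result (Theorem \ref{th:universal}) is that no other method does better on these classes. For every algorithm whose iterates depend continuously on $\Phi$, there is one function $\eps$ such that, for all moduli $w$,
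\[
\text{the algorithm solves the planar programs in }\CC(w)\implies\eqref{AHP}\text{ solves }\CC(w).
\]
On the left, convergence to any solution is accepted. This yields a complete description of the families of classes that can be solved by a single such algorithm (Corollary \ref{co:families}).

We also show that \eqref{AHT} has unbounded primal trajectories in every class larger than $\CC(1/r)$, and we find the exact exponents $p$ for which \eqref{AHP} with $\eps(t)=1/t^{p}$ solves all solvable semidefinite programs of a given order.

\section{Preliminaries on the penalty gap}\label{sec2}

From now on we subtract a constant from $\Phi$ so that $\Phi(\bar{x},0)=0$, except in Section \ref{sec6}. We set
\[
N(r)=r\omega(r),
\]
and we write $C$ for constants that may change from line to line. Recall that $\Phi$ is weakly lower semi-continuous and has a continuous affine minorant.

\begin{lemma}\label{lm:gap}
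The penalty gap has the following properties:
\begin{enumerate}[(i)]
\item $\omega$ is finite, nonnegative, and nonincreasing with limit zero, and $N$ is nondecreasing;
\item for all $r>0$ and $(\xi,\eta)\in X\times Y$,
\[
\Phi(\xi,\eta)+\frac{r}{2}\norm{\eta}^{2}\geq-\omega(r)\max\{1,\norm{\xi-\bar{x}}\};
\]
\item $M\neq\emptyset$ if and only if $N$ is bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
{\it (i)} Finiteness follows from the affine minorant, and the sign and monotonicity of $\omega$ are clear. Choose $(\xi_{n},\eta_{n})$ with $\norm{\xi_{n}-\bar{x}}\leq1$ and
\[
\Phi(\xi_{n},\eta_{n})+\frac{n}{2}\norm{\eta_{n}}^{2}\leq-\omega(n)+\frac1n.
\]
The affine minorant forces $\eta_{n}\to0$. If $\xi$ is a weak cluster point of $(\xi_{n})$, then $0\leq\Phi(\xi,0)\leq-\lim\omega$, so that $\lim\omega=0$. Next, for $\theta\in\ ]0,1]$, convexity gives
\begin{equation}\label{shrink}
\Phi(\bar{x}+\theta(\xi-\bar{x}),\theta\eta)+\frac{r}{2\theta}\norm{\theta\eta}^{2}
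\leq\theta\Big(\Phi(\xi,\eta)+\frac{r}{2}\norm{\eta}^{2}\Big).
\end{equation}
Hence $\omega(r/\theta)\geq\theta\omega(r)$, that is, $N(r/\theta)\geq N(r)$.

{\it (ii)} Apply \eqref{shrink} with $1/\theta=\max\{1,\norm{\xi-\bar{x}}\}$. The left-hand side is at least $-\omega(r/\theta)\geq-\omega(r)$.

{\it (iii)} If $\bar{\lambda}\in M$, then $N\leq\norm{\bar{\lambda}}^{2}/2$. Conversely, let $N\leq K$. Optimizing over $r$ yields $\Phi(\xi,\eta)+\sqrt{2K}\norm{\eta}\geq0$ whenever $\norm{\xi-\bar{x}}\leq1$. Thus $(\bar{x},0)$ is a local, hence global, minimizer of this convex function. The sum rule provides $\bar{\lambda}$ with $(0,-\bar{\lambda})\in\partial\Phi(\bar{x},0)$, which means $\bar{\lambda}\in M$.
\end{proof}

In particular, $\omega(r)+1/r$ is a modulus. The class $\CC(1/r)$ consists of the programs with a multiplier, and it is contained in every $\CC(w)$.

The next lemma supplies the data for two counterexamples in Section \ref{sec4}.

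\begin{lemma}\label{lm:lacunary}
Let $w$ be a modulus with $rw(r)$ unbounded. Every sequence tending to $+\infty$ has an increasing subsequence $(r_{n})_{n\geq1}$ such that $w_{n}=w(r_{n})$ and $m_{n}=\sqrt{r_{n}w_{n}}$ satisfy
\[
w_{n+1}\leq w_{n}/2,\qquad m_{n+1}\geq(n+1)m_{n}.
\]
For such a subsequence, the function
\[
\gamma(r)=\sup_{u\geq0}\Big\{\sum_{j\geq1}\min\{w_{j},m_{j}u\}-\frac{r}{2}u^{2}\Big\}
\]
is $\OO(w(r))$, and for all $n\geq1$ and $r>0$,
\begin{equation}\label{lacunary}
\gamma(r)\leq2w_{n+1}+\frac{2m_{n}^{2}}{r},\qquad\gamma(r_{n})\geq\frac{w_{n}}{2}.
\end{equation}
\end{lemma}

\begin{proof}
The subsequence exists because $w(r)\to0$ and $rw(r)\to+\infty$. The series is at most $\sum_{j>n}w_{j}+u\sum_{j\leq n}m_{j}\leq2w_{n+1}+2m_{n}u$, which gives the upper bound. For $r\in[r_{n},r_{n+1}]$ this bound is at most $4w(r)$. The lower bound follows by taking $u=w_{n}/m_{n}$.
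\end{proof}

\section{The \eqref{AHP} differential system}\label{sec3}

We fix $t_{0}>0$ and work under the following hypotheses:
\begin{enumerate}[({A}1)]
\item $\Phi$ is proper, convex, and lower semi-continuous, $S\neq\emptyset$, and $\Phi(\bar{x},0)=0$;
\item $\eps:[t_{0},+\infty[\ \to\ ]0,+\infty[$ is continuously differentiable and nonincreasing with limit zero, and $t\eps(t)$ is monotone.
\end{enumerate}

Define the operator
\[
T(x,\lambda)=\{(q,-u):(q,-\lambda)\in\partial\Phi(x,u)\}.
\]
It is maximally monotone, because its graph is the image of the graph of $\partial\Phi$ under a linear bijection preserving the duality pairing. With $z=(x,\lambda)$, the system \eqref{AHP} is the case $g=0$ of
\begin{equation}\label{forced}
\dot{z}+T(z)+(\eps(t)x,0)\ni g(t).
\end{equation}
A solution is a locally absolutely continuous curve satisfying the inclusion almost everywhere. By Lemma \ref{app:exist}, \eqref{AHP} has a unique solution starting from any $z_{0}=(x_{0},\lambda_{0})\in\dom T$. If $z$ solves \eqref{AHP} and $\tilde{z}$ solves \eqref{forced}, monotonicity gives
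\begin{equation}\label{stability}
\norm{z(t)-\tilde{z}(t)}\leq\norm{z(s)-\tilde{z}(s)}+\int_{s}^{t}\norm{g(\tau)}\dd\tau\quad\text{for }s\leq t.
\end{equation}

Let $(x,\lambda)$ be a solution of \eqref{AHP}, and put $u=\dot{\lambda}$ and $\varphi=\Phi(x,u)$. For almost every $t$, the subgradient inequality reads
\begin{equation}\label{subgrad}
\Phi(\xi,\eta)+\ip{\lambda}{\eta}\geq\varphi+\ip{\lambda}{u}+\ip{\dot{x}+\eps x}{x-\xi}\quad\forall(\xi,\eta)\in X\times Y.
\end{equation}
Together with the affine minorant, this shows that $\varphi$ is locally integrable. Let $\hat{x}(t)$ and $\hat{u}(t)$ be the means of $x$ and $u$ over $[t_{0},t]$, and let $h=t-t_{0}$. Since $h\hat{u}=\lambda-\lambda_{0}$, Jensen's inequality yields
\begin{equation}\label{jensen}
\int_{t_{0}}^{t}\varphi\dd\tau\geq h\Phi(\hat{x},\hat{u})
\geq h\Big(\Phi(\hat{x},\hat{u})+\frac{h}{8}\norm{\hat{u}}^{2}\Big)-\frac14\norm{\lambda(t)}^{2}-\frac14\norm{\lambda_{0}}^{2}.
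\end{equation}

We now construct the energy. Let
\[
a(t)=1+\frac{t\eps(t)}{2}
\]
and, with $x,\lambda,\eps,a$ evaluated at time $t$,
\[
J_{t}(\xi,\eta)=t\big(\Phi(\xi,\eta)+\ip{\lambda}{\eta}\big)+\frac{t}{\eps}\norm{\eta}^{2}+a\Big(\norm{\xi}^{2}-\frac12\norm{\xi-x}^{2}\Big).
\]
This function is strongly convex, with constant $a$ in the variable $\xi$. Its unique minimizer $(y(t),v(t))$ satisfies
\begin{equation}\label{opt}
-\Big(\frac{a}{t}(x+y),\ \lambda+\frac{2}{\eps}v\Big)\in\partial\Phi(y,v).
\end{equation}
Comparing $J_{t}(y,v)$ with $J_{t}(\bar{x},0)$, we also obtain
\begin{equation}\label{compare}
t\Phi(y,v)+\frac{a}{2}\norm{x-\bar{x}}^{2}\leq a\big(\norm{\bar{x}}^{2}-\norm{y}^{2}\big)+t\norm{\lambda}\norm{v}+\frac{a}{2}\norm{x-y}^{2}.
\end{equation}
The energy is
\[
E(t)=a(t)\norm{\bar{x}}^{2}+\frac12\norm{\lambda(t)}^{2}-\min J_{t}.
\]
It is akin to the smoothed gap functions of Tran-Dinh et al.~\cite{TFC}, with the difference that the proximal term enters $J_{t}$ with a negative sign.

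\begin{proposition}\label{pr:energy}
The function $E$ is locally absolutely continuous and satisfies
\begin{equation}\label{coercive}
E\geq\frac{a}{2}\norm{x-\bar{x}}^{2}+\frac{a}{2}\norm{y-\bar{x}}^{2}+\frac12\norm{\lambda}^{2}.
\end{equation}
Moreover, for almost every $t\geq t_{0}$,
\begin{equation}\label{dissipation}
\dot{E}+\varphi+t\norm{v}^{2}+\frac{a\eps}{4}\norm{x-y}^{2}\leq\dot{a}\big(\norm{\bar{x}}^{2}-\norm{y}^{2}\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $V(t)=\min J_{t}$. Strong convexity gives
\[
V+\frac{a}{2}\norm{y-\bar{x}}^{2}\leq J_{t}(\bar{x},0)=a\norm{\bar{x}}^{2}-\frac{a}{2}\norm{x-\bar{x}}^{2},
\]
which is \eqref{coercive}. By $J_{t}(y,v)\leq J_{t}(\bar{x},0)$ and the affine minorant, $y$, $v$, and $\Phi(y,v)$ are bounded on compact intervals. Evaluating $J_{t}-J_{s}$ at the minimizers of $J_{t}$ and $J_{s}$, we find
\[
|V(t)-V(s)|\leq C\big(|t-s|+\norm{z(t)-z(s)}\big)
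\]
on such intervals. Hence $V$ and $E$ are locally absolutely continuous.

Fix $t>t_{0}$ at which $V$ and $z$ are differentiable and \eqref{subgrad} holds, and set
\[
\Delta=\varphi+\ip{\lambda}{u}-\Phi(y,v)-\ip{\lambda}{v}.
\]
The function $s\mapsto J_{s}(y(t),v(t))-V(s)$ is nonnegative and vanishes at $t$, so its derivative at $t$ is zero. As $t/\eps(t)$ is increasing, it follows that
\begin{equation}\label{envelope}
\dot{V}-\ip{\lambda}{u}\geq\varphi-\Delta+t\ip{u}{v}+\dot{a}\Big(\norm{y}^{2}-\frac12\norm{x-y}^{2}\Big)-a\ip{\dot{x}}{x-y}.
\end{equation}
Inequality \eqref{subgrad} at the point $(y,v)$, multiplied by $a$, gives
\[
-a\ip{\dot{x}}{x-y}\geq a\Delta+a\eps\ip{x}{x-y}.
\]
The subgradient inequality for \eqref{opt} at the point $(x,u)$, multiplied by $a-1=t\eps/2$, gives
\[
(a-1)\Delta\geq-\frac{a\eps}{2}\ip{x+y}{x-y}-t\ip{v}{u-v}.
\]
When both are inserted into \eqref{envelope}, the terms $t\ip{u}{v}$ cancel, and we are left with
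\[
\dot{V}-\ip{\lambda}{u}\geq\varphi+t\norm{v}^{2}+\dot{a}\norm{y}^{2}+\frac{a\eps-\dot{a}}{2}\norm{x-y}^{2}.
\]
Since $\dot{a}\leq\eps/2\leq a\eps/2$, this implies \eqref{dissipation}.
\end{proof}

The right-hand side of \eqref{dissipation} is controlled by the minimality of $\norm{\bar{x}}$.

\begin{lemma}\label{lm:selection}
If $E(t)=\OO(a(t))$, then
\[
\norm{\bar{x}}^{2}-\norm{y(t)}^{2}\leq t\norm{v(t)}^{2}+o(1)\quad\text{as }t\to+\infty.
\]
\end{lemma}

\begin{proof}
Otherwise, there are $\delta>0$ and $t_{n}\to+\infty$ along which $\norm{y}^{2}+t\norm{v}^{2}\leq\norm{\bar{x}}^{2}-\delta$. By \eqref{coercive}, $x$ and $y$ are bounded and $\norm{\lambda}^{2}=\OO(a)$. Since $a/t\to0$, along this sequence we have $v\to0$ and $\norm{\lambda}\norm{v}=\OO(\sqrt{a/t})\to0$. Dividing \eqref{compare} by $t$ shows that $\limsup_{n}\Phi(y(t_{n}),v(t_{n}))\leq0$. Every weak cluster point of $(y(t_{n}))$ therefore lies in $S$ and has norm less than $\norm{\bar{x}}$, which is impossible.
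\end{proof}

We can now prove strong convergence.

\begin{theorem}\label{th:convergence}
Assume {\rm(A1)}, {\rm(A2)}, and one of the following conditions:
\begin{enumerate}[(a)]
\item $t\eps(t)\to+\infty$ and $\omega(t)=o(\eps(t))$;
\item $\lim_{t\to+\infty}t\eps(t)>0$ and $M\neq\emptyset$.
\end{enumerate}
Then every solution of \eqref{AHP} satisfies
\[
\lim_{t\to+\infty}\norm{x(t)-\proj_{S}0}=0.
\]
In case {\rm(a)}, we have in addition
\[
\frac1t\int_{t_{0}}^{t}\varphi\dd\tau=o(\eps(t)),\qquad
\Phi(\hat{x}(t),\hat{u}(t))=o(\eps(t)),\qquad
\norm{\hat{u}(t)}^{2}=o\Big(\frac{\eps(t)}{t}\Big).
\]
\end{theorem}

\begin{proof}
{\it (a)} Here $\dot{a}\geq0$, $a\to+\infty$, and $N=o(a)$. Let
\[
R(t)=\max\Big\{1,\max_{t_{0}\leq\tau\leq t}\norm{x(\tau)-\bar{x}}\Big\}.
\]
We apply Lemma \ref{lm:gap}{\it(ii)} with $r=h/4$ in \eqref{jensen}. Using $h\omega(h/4)\leq4N(t)$ and \eqref{coercive}, we get
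\begin{equation}\label{lower}
\int_{t_{0}}^{t}\varphi\dd\tau\geq h\Phi(\hat{x},\hat{u})\geq-4N(t)R(t)-\frac12E(t)-C.
\end{equation}
On the other hand, integrating \eqref{dissipation} gives
\begin{equation}\label{upper}
E(t)+\int_{t_{0}}^{t}\varphi\dd\tau\leq E(t_{0})+\int_{t_{0}}^{t}\Big(\dot{a}\big(\norm{\bar{x}}^{2}-\norm{y}^{2}\big)-\tau\norm{v}^{2}\Big)\dd\tau.
\end{equation}
The right-hand side is at most $Ca(t)$, so $E(t)\leq Ca(t)R(t)$ by \eqref{lower}. In view of \eqref{coercive} and the monotonicity of $R$, this yields $R(t)^{2}\leq CR(t)$. Thus $R$ is bounded and $E=\OO(a)$.

Lemma \ref{lm:selection} now applies. Since $\dot{a}\leq1$ for large times, the integrand on the right of \eqref{upper} is at most $o(1)\,\dot{a}$, and the right-hand side is at most $o(a(t))$. Using \eqref{lower} again, we conclude that $E=o(a)$. By \eqref{coercive}, this means $x(t)\to\bar{x}$ and $\norm{\lambda(t)}^{2}=o(t\eps(t))$, and the latter is the estimate on $\hat{u}$. The other two estimates follow from \eqref{lower} and \eqref{upper}.

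{\it (b)} If $t\eps(t)\to+\infty$, case {\it(a)} applies by Lemma \ref{lm:gap}{\it(iii)}. Suppose therefore that $t\eps(t)$ has a finite positive limit. Then $a$ is bounded and $\dot{a}$ is integrable. Take $\bar{\lambda}\in M$. Replacing $\Phi(x,u)$ by $\Phi(x,u)+\ip{\bar{\lambda}}{u}$ and $\lambda$ by $\lambda-\bar{\lambda}$ preserves \eqref{AHP} and $S$, so we may assume $\Phi\geq0$.

By \eqref{coercive}, the right-hand side of \eqref{dissipation} is at most $C|\dot{a}|(1+E)$. Gronwall's lemma shows that $E$, and with it $x$, $y$, and $\lambda$, are bounded. Integrating \eqref{dissipation} then gives
\[
\int_{t_{0}}^{\infty}\frac{\beta(\tau)^{2}}{\tau}\dd\tau<+\infty,\quad\text{where }\beta(t)=t\norm{v(t)}+\norm{x(t)-y(t)}.
\]
Define $\delta(t)>0$ by $\delta(t)^{3}=1/t+\int_{t/2}^{\infty}\beta(\tau)^{2}\dd\tau/\tau$, so that $\delta(t)\to0$. For large $t$, the interval $[(1-\delta(t))t,t]$ must contain a point $s=s(t)$ with $\beta(s)\leq\delta(t)$. At time $s$, inequality \eqref{compare}, the sign of $\Phi$, and Lemma \ref{lm:selection} show that
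\[
x(s(t))\to\bar{x}\quad\text{as }t\to+\infty.
\]

It remains to pass from $s$ to $t$. Let $\zeta=(y(s),\lambda(s)+2v(s)/\eps(s))$. Then $\norm{z(s)-\zeta}\leq C\beta(s)$. By \eqref{opt}, the set $T(\zeta)$ contains the vector
\[
-\Big(\frac{a(s)}{s}(x(s)+y(s)),\ v(s)\Big),
\]
whose norm is at most $C/s$. The constant curve $\zeta$ thus solves \eqref{forced} on $[s,t]$ with $\norm{g}\leq C/s$. By \eqref{stability},
\[
\norm{z(t)-z(s)}\leq C\beta(s)+C\,\frac{t-s}{s}\to0,
\]
and therefore $x(t)\to\bar{x}$.
\end{proof}

\section{Exact conditions for strong convergence}\label{sec4}

We now show that neither condition of Theorem \ref{th:convergence} can be relaxed, and we compare \eqref{AHP} with \eqref{AHT}.

\subsection{The threshold $1/t$}

The first example concerns functions such as $\eps(t)=1/(t\ln t)$, for which regularizing both variables gives strong convergence whenever $M\neq\emptyset$; see \cite{CPS}. As in Baillon's example \cite{Bai}, the trajectory runs through infinitely many orthogonal directions at ever lower speeds. Here its norm is stored in the undamped variable $\lambda$, and it passes through $x$ too briefly to be dissipated.

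\begin{proposition}\label{pr:threshold}
Assume {\rm(A2)} and $t\eps(t)\to0$. There are a program \eqref{model} in $X=Y=\ell^{2}$, with $S=\{0\}$ and $0\in M$, and a solution of \eqref{AHP} such that $\limsup_{t\to+\infty}\norm{x(t)}>0$.
\end{proposition}

\begin{proof}
Divide $[t_{0},+\infty[$ into consecutive intervals $I_{n}=[T_{n},T_{n}+l_{n}]$, $n\geq1$. Choosing the lengths successively large enough, we can arrange that
\[
\frac{1}{l_{n}}\int_{I_{n}}t\eps(t)\dd t\leq2^{-n-5},\qquad\frac{l_{n}}{l_{n+1}}\leq2^{-n-5}.
\]
Let $\nu_{n}=\pi/(\sqrt{2}\,l_{n})$, and define $Ae_{n}=\nu_{n}(e_{n+1}-e_{n})$ on the canonical basis. The operator $A$ is bounded and injective. Let $b=0$ and let $f$ be the indicator function of the nonnegative cone of $\ell^{2}$. Then $S=\{0\}$ and $0\in M$.

For $t\in I_{n}$, put $\theta=\pi(t-T_{n})/l_{n}$ and
\[
\tilde{x}(t)=\frac{\sin\theta}{\sqrt2}\,e_{n},\qquad
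\tilde{\lambda}(t)=\frac{1+\cos\theta}{2}\,e_{n}+\frac{1-\cos\theta}{2}\,e_{n+1}.
\]
This curve is locally Lipschitz and starts in $\dom T$. On $I_{n}$ it satisfies $\dot{\tilde{\lambda}}=A\tilde{x}$ and
\[
\dot{\tilde{x}}+A^{*}\tilde{\lambda}=\nu_{n-1}\tilde{\lambda}_{n}e_{n-1}-\nu_{n+1}\tilde{\lambda}_{n+1}e_{n+1},
\]
where the first term is absent for $n=1$. That term belongs to $-\partial f(\tilde{x})$, because $\tilde{x}_{n-1}=0$ and $\tilde{\lambda}_{n}\geq0$. Hence the curve solves \eqref{forced} with
\[
\norm{g(t)}\leq\eps(t)\norm{\tilde{x}(t)}+\nu_{n+1}\leq\nu_{n}t\eps(t)+\nu_{n+1}\quad\text{on }I_{n}.
\]
It follows that $\int_{t_{0}}^{\infty}\norm{g}\dd t\leq\frac{\pi}{\sqrt2}\sum_{n\geq1}2^{-n-4}<1/4$. By \eqref{stability}, the solution of \eqref{AHP} with the same initial point satisfies $\norm{x(t)}\geq1/\sqrt2-1/4$ at the midpoint of every $I_{n}$.
\end{proof}

\subsection{Asymptotics relative to the penalty gap}

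The next lemma reads the penalty gap off a convergent trajectory.

\begin{lemma}\label{lm:necessary}
Assume {\rm(A1)}, {\rm(A2)}, and $\lim_{t\to+\infty}t\eps(t)>0$, and let $\Phi$ be positively homogeneous, so that $\bar{x}=0$. If some solution of \eqref{AHP} satisfies $x(t)\to0$, then for every $\delta>0$,
\[
N(t)\leq8N(\delta t)+C+o(t\eps(t))\quad\text{as }t\to+\infty.
\]
\end{lemma}

\begin{proof}
Integrating \eqref{subgrad} with $(\xi,\eta)=(0,0)$ gives
\begin{equation}\label{basic}
\frac12\norm{\lambda(t)}^{2}\leq\frac12\norm{z_{0}}^{2}-\int_{t_{0}}^{t}\varphi\dd\tau.
\end{equation}
By homogeneity, $\Phi(\xi,\eta)+\frac{r}{2}\norm{\eta}^{2}\geq-\delta\omega(\delta r)$ whenever $\norm{\xi}\leq\delta$. For large $t$ we have $\norm{\hat{x}(t)}\leq\delta$, so \eqref{jensen} and \eqref{basic} yield
\begin{equation}\label{dualbound}
\norm{\lambda(t)}^{2}\leq16N(\delta t/4)+3\norm{z_{0}}^{2}.
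\end{equation}
Every subgradient of a positively homogeneous convex function defines a linear minorant. Thus, for almost every time,
\[
\Phi(\xi,\eta)\geq-\ip{\dot{x}+\eps x}{\xi}-\ip{\lambda}{\eta}\quad\forall(\xi,\eta)\in X\times Y.
\]
We average this over $[t,2t]$. The mean of $\dot{x}+\eps x$ is $o(1/t)+o(\eps(t))=o(\eps(t))$. Consequently,
\[
\omega(t)\leq o(\eps(t))+\frac{1}{2t}\max_{[t,2t]}\norm{\lambda}^{2},
\]
and \eqref{dualbound} completes the proof.
\end{proof}

We arrive at the first main result.

\begin{theorem}\label{th:exact}
Let $\eps$ satisfy {\rm(A2)} and let $w$ be a modulus.
\begin{enumerate}[(i)]
\item If $rw(r)$ is bounded, then \eqref{AHP} solves $\CC(w)$ if and only if $\lim_{t\to+\infty}t\eps(t)>0$.
\item If $rw(r)$ is unbounded, then \eqref{AHP} solves $\CC(w)$ if and only if $w(t)=o(\eps(t))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion {\it(i)} follows from Lemma \ref{lm:gap}{\it(iii)}, Theorem \ref{th:convergence}{\it(b)}, and Proposition \ref{pr:threshold}. In {\it(ii)}, the condition $w=o(\eps)$ forces $t\eps(t)\to+\infty$, so it is sufficient by Theorem \ref{th:convergence}{\it(a)}.

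Suppose that $w\neq o(\eps)$ in {\it(ii)}. By Proposition \ref{pr:threshold}, we may assume $\lim t\eps(t)>0$. Choose $c>0$ and a sequence $(r_{n})$ as in Lemma \ref{lm:lacunary} with $w(r_{n})\geq c\,\eps(r_{n})$. For $X=Y=\RR$, let
\[
\Phi(x,u)=-\sum_{j\geq1}\min\{w_{j}x,m_{j}u\}\quad\text{if }x,u\geq0,
\]
and $\Phi=+\infty$ elsewhere. This function is convex, lower semi-continuous, and positively homogeneous, with $S=[0,+\infty[$. Its penalty gap is the function $\gamma$ of Lemma \ref{lm:lacunary}, so the program belongs to $\CC(w)$. By \eqref{lacunary},
\[
N(r_{n})\geq\frac{m_{n}^{2}}{2},\qquad N(\delta r_{n})\leq2\delta m_{n}^{2}+2m_{n-1}^{2},
\]
while $r_{n}\eps(r_{n})\leq m_{n}^{2}/c$. If $x(t)\to0$ for some solution, Lemma \ref{lm:necessary} would give $m_{n}^{2}/2\leq(16\delta+o(1))m_{n}^{2}$. This is false for $\delta<1/32$.
\end{proof}

\begin{remark}
Theorem \ref{th:exact} concerns classes of programs. If $0\in S$ and $t\eps(t)\to+\infty$, Theorem \ref{th:convergence}{\it(a)} also has a converse for each individual program. Suppose that some solution satisfies $x(t)\to0$ and $\int_{t_{0}}^{t}\varphi\dd\tau=o(t\eps(t))$. Then $\norm{\lambda(t)}^{2}=o(t\eps(t))$ by \eqref{basic}, which does not use homogeneity. Averaging \eqref{subgrad} over $[t,2t]$ gives
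\[
\Phi(\xi,\eta)+\norm{\eta}\max_{[t,2t]}\norm{\lambda}\geq-o(\eps(t))
\]
uniformly for $\norm{\xi}\leq1$ and $\eta\in Y$. Hence $\omega=o(\eps)$.
\end{remark}

\subsection{The effect of the dual Tikhonov term}

The hypothesis $M\neq\emptyset$ in \cite{BCNR} cannot be weakened to membership in any larger class $\CC(w)$, even for linear objectives.

\begin{proposition}\label{pr:aht}
Let $w$ be a modulus with $rw(r)$ unbounded. There is a program \eqref{model} in $\CC(w)$, with $X=Y=\ell^{2}$, $f$ linear and continuous, and $S=\{0\}$, which has the following property. For every continuous $\eps\geq0$ with limit zero, the primal component of every solution of \eqref{AHT} is unbounded.
\end{proposition}

\begin{proof}
Take $w_{n}$ and $m_{n}$ from Lemma \ref{lm:lacunary}. Let $f(x)=\sum_{n}w_{n}x_{n}$, $b=0$, and $Ae_{n}=\alpha_{n}e_{n}$ with $\alpha_{n}=w_{n}/m_{n}$. Then $S=\{0\}$. For $\norm{x}\leq1$ we have $w_{n}|x_{n}|\leq\min\{w_{n},m_{n}\norm{Ax}\}$, so $\omega\leq\gamma=\OO(w)$.

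The distance between two solutions of \eqref{AHT} is nonincreasing. It therefore suffices to consider the solution starting at the origin, whose coordinates satisfy
\[
\dot{x}_{n}+\eps x_{n}=-w_{n}-\alpha_{n}\lambda_{n},\qquad\dot{\lambda}_{n}+\eps\lambda_{n}=\alpha_{n}x_{n}.
\]
Let $\kappa$ solve $\dot{\kappa}+\eps\kappa=1$ with $\kappa(t_{0})=0$. It is unbounded, since otherwise $\dot{\kappa}\to1$. Let $\tau_{n}$ be the first time at which $\kappa=1/\alpha_{n}$, and suppose that $\norm{x(t)}\leq R$ for all $t$. Variation of constants gives $|\lambda_{n}|\leq\alpha_{n}R\kappa\leq R$ on $[t_{0},\tau_{n}]$, and then
\[
R\geq-x_{n}(\tau_{n})\geq(w_{n}-\alpha_{n}R)\,\kappa(\tau_{n})=m_{n}-R.
\]
This contradicts $m_{n}\to+\infty$.
\end{proof}

In this example $\nabla f$ is not in the range of $A^{*}$, so the dual function is identically $-\infty$. Nevertheless, \eqref{AHP} converges to the solution whenever {\rm(A2)} holds and $w=o(\eps)$.

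\subsection{The particular case $\eps(t)=1/t^{p}$}

Let $p>0$ and $\alpha\in\ ]0,1]$. By Theorem \ref{th:exact}, the system with $\eps(t)=1/t^{p}$ solves $\CC(r^{-\alpha})$ if and only if $p<\alpha$ or $p=\alpha=1$.

We apply this to semidefinite programs of order $n$. These are the programs \eqref{model} in which $X$ is the space of symmetric $n\times n$ matrices with the Frobenius norm, $Y$ is finite-dimensional, and $f$ is a linear function plus the indicator function of the cone $\{x\succeq0\}$.

\begin{proposition}
Let $n\geq2$ and $\eps(t)=1/t^{p}$ with $p\in\ ]0,1]$. The primal trajectories of \eqref{AHP} converge to $\proj_{S}0$ for every semidefinite program of order $n$ with $S\neq\emptyset$ if and only if
\[
p<\frac{1}{2^{n}-1}.
\]
\end{proposition}

\begin{proof}
Let $\theta=2^{1-n}$ and $\alpha=\theta/(2-\theta)=1/(2^{n}-1)$. Lemma \ref{app:sturm} gives $\Phi(\xi,\eta)\geq-C\norm{\eta}^{\theta}$ for $\norm{\xi-\bar{x}}\leq1$. Hence $\omega(r)=\OO(r^{-\alpha})$, and $p<\alpha$ is sufficient.

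For the converse, we use constraints of the type considered by Sturm \cite{Stu}:
\[
\min\,\{-x_{12}:x\succeq0,\ x_{ii}=x_{1,i+1}\text{ for }2\leq i\leq n-1,\ x_{nn}=0\}.
\]
A downward induction shows that feasible matrices satisfy $x_{ii}=0$ for $i\geq2$. Thus $0\in S$, and $\Phi$ is positively homogeneous. For $s\in\ ]0,1]$, let $q=(1,s,s^{2},s^{4},\dots,s^{2^{n-2}})\in\RR^{n}$. The matrix $qq^{\top}/n$ has norm at most $1$, objective value $-s/n$, and constraint residual $s^{2^{n-1}}/n$. Taking $s=r^{-\alpha}$ gives $\omega(r)\geq r^{-\alpha}/(2n)$ for $r\geq1$. So $N(r)$ lies between two positive multiples of $r^{1-\alpha}$ for large $r$. If $p\geq\alpha$, this is incompatible with the conclusion of Lemma \ref{lm:necessary} for small $\delta$.
\end{proof}

\begin{remark}
Let $X$ and $Y$ be finite-dimensional and let the epigraph of $\Phi$ be semialgebraic. Then $\omega$ is a semialgebraic function with limit zero, so $\omega(r)=\OO(r^{-\alpha})$ for some $\alpha>0$; see \cite[Chapter 2]{BCR}. The single choice $\eps(t)=1/\ln t$, with $t_{0}=3$, therefore covers all solvable programs of this kind.
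\end{remark}

\section{Time discretization}\label{sec5}

Let $\sigma>0$, let $Q$ be a bounded, self-adjoint, and coercive operator on $X$, and write $\norm{x}_{Q}^{2}=\ip{Qx}{x}$. With $\eps_{k}=\eps(k)$, consider for integers $k\geq t_{0}$ the iteration
\begin{equation}\label{algo}
\begin{cases}
\displaystyle(x_{k},u_{k})=\argmin_{(x,u)}\Big\{\Phi(x,u)+\frac{\eps_{k}}{2}\norm{x}^{2}+\ip{\lambda_{k-1}}{u}+\frac{\sigma}{2}\norm{u}^{2}+\frac12\norm{x-x_{k-1}}_{Q}^{2}\Big\}\\
\lambda_{k}=\lambda_{k-1}+\sigma u_{k},
\end{cases}
\end{equation}
started from an arbitrary point. For $Q=\id/\sigma$, this is the proximal method of multipliers \cite{Roc76} with a primal Tikhonov term. In the model case, the choice $Q=\id/\tau-\sigma A^{*}A$ with $\tau>0$ and $\tau\sigma\norm{A}^{2}<1$ gives
\[
x_{k}=\prox_{\frac{\tau}{1+\tau\eps_{k}}f}\bigg(\frac{x_{k-1}-\tau A^{*}\big(\lambda_{k-1}+\sigma(Ax_{k-1}-b)\big)}{1+\tau\eps_{k}}\bigg),\qquad
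\lambda_{k}=\lambda_{k-1}+\sigma(Ax_{k}-b).
\]
For $\eps_{k}=0$, this is the primal-dual hybrid gradient method of Chambolle and Pock \cite{CP}.

\begin{theorem}\label{th:discrete}
Under the hypotheses of Theorem \ref{th:convergence}, the iterates $x_{k}$ of \eqref{algo} converge strongly to $\proj_{S}0$.
\end{theorem}

\begin{proof}
Dividing $\Phi,\eps,Q,\sigma$, and $\lambda$ by $\norm{Q}$, and then passing to the variables $\sqrt{\sigma}u$ and $\lambda/\sqrt{\sigma}$, we may assume $\norm{Q}\leq1$ and $\sigma=1$. By Lemma \ref{lm:gap}{\it(i)}, this changes $\omega$ by at most a constant factor. The iteration then reads
\begin{equation}\label{dincl}
-\big(Q(x_{k}-x_{k-1})+\eps_{k}x_{k},\ \lambda_{k}\big)\in\partial\Phi(x_{k},u_{k}),\qquad u_{k}=\lambda_{k}-\lambda_{k-1}.
\end{equation}
Let $a_{k}=1+k\eps_{k}/2$. We have $a_{k+1}-a_{k}\leq\eps_{k}/2$, and we only consider indices so large that $a_{k+1}\leq\frac54a_{k}$. Define
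\begin{gather*}
J_{k}(\xi,\eta)=k\big(\Phi(\xi,\eta)+\ip{\lambda_{k}}{\eta}\big)+\frac{k-1}{\eps_{k}}\norm{\eta}^{2}+a_{k}\norm{\xi}^{2}-\frac{a_{k+1}}{2}\norm{\xi-x_{k}}_{Q}^{2},\\
E_{k}=a_{k}\norm{\bar{x}}^{2}+\frac12\norm{\lambda_{k}}^{2}-\min J_{k}.
\end{gather*}
Let $(y_{k},v_{k})$ be the minimizer of $J_{k}$. Put $d_{k}=x_{k}-y_{k}$, $\varphi_{k}=\Phi(x_{k},u_{k})$, and $\Delta_{k}=\varphi_{k}-\Phi(y_{k},v_{k})+\ip{\lambda_{k}}{u_{k}-v_{k}}$. Then
\begin{equation}\label{dopt}
-\Big(\frac{2a_{k}y_{k}+a_{k+1}Qd_{k}}{k},\ \lambda_{k}+\frac{2(k-1)}{k\eps_{k}}v_{k}\Big)\in\partial\Phi(y_{k},v_{k}).
\end{equation}
Comparison with $J_{k}(\bar{x},0)$ gives
\begin{gather}
E_{k}\geq\frac{a_{k+1}}{2}\norm{x_{k}-\bar{x}}_{Q}^{2}+\frac{3a_{k}}{8}\norm{y_{k}-\bar{x}}^{2}+\frac12\norm{\lambda_{k}}^{2},\label{dcoercive}\\
k\Phi(y_{k},v_{k})+\frac{a_{k+1}}{2}\norm{x_{k}-\bar{x}}_{Q}^{2}\leq a_{k}\big(\norm{\bar{x}}^{2}-\norm{y_{k}}^{2}\big)+k\norm{\lambda_{k}}\norm{v_{k}}+\frac{a_{k+1}}{2}\norm{d_{k}}^{2}.\label{dcompare}
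\end{gather}

We next estimate $E_{k}-E_{k-1}$. Using $\min J_{k-1}\leq J_{k-1}(y_{k},v_{k})$ and the convexity of the squared norms, we obtain
\begin{align*}
E_{k}-E_{k-1}\leq{}&(a_{k}-a_{k-1})\big(\norm{\bar{x}}^{2}-\norm{y_{k}}^{2}\big)-\varphi_{k}+\Delta_{k}-(k-1)\ip{u_{k}}{v_{k}}\\
&+\frac{\eps_{k}}{4}\norm{d_{k}}^{2}+a_{k}\ip{Q(x_{k}-x_{k-1})}{d_{k}}.
\end{align*}
The subgradient inequalities for \eqref{dincl} and \eqref{dopt} yield
\begin{align*}
a_{k}\ip{Q(x_{k}-x_{k-1})}{d_{k}}&\leq-a_{k}\Delta_{k}-a_{k}\eps_{k}\ip{x_{k}}{d_{k}},\\
-(a_{k}-1)\Delta_{k}&\leq a_{k}\eps_{k}\ip{y_{k}}{d_{k}}+\frac{a_{k+1}\eps_{k}}{2}\norm{d_{k}}^{2}+(k-1)\ip{v_{k}}{u_{k}-v_{k}}.
\end{align*}
Combining the last three inequalities, we find
\begin{equation}\label{ddissipation}
E_{k}-E_{k-1}+\varphi_{k}+(k-1)\norm{v_{k}}^{2}+\frac{a_{k}\eps_{k}}{8}\norm{d_{k}}^{2}\leq(a_{k}-a_{k-1})\big(\norm{\bar{x}}^{2}-\norm{y_{k}}^{2}\big).
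\end{equation}

Finally, let $z_{k}=(x_{k},\lambda_{k})$ and $\norm{(x,\lambda)}_{*}^{2}=\norm{x}_{Q}^{2}+\norm{\lambda}^{2}$. For any $\zeta=(y,\mu)$ and $\zeta^{*}\in T(\zeta)$, inclusion \eqref{dincl} and monotonicity give
\begin{equation}\label{dstability}
\norm{z_{k}-\zeta}_{*}\leq\norm{z_{k-1}-\zeta}_{*}+C\big(\norm{\zeta^{*}}+\eps_{k}\norm{y}\big).
\end{equation}

The proofs of Lemma \ref{lm:selection} and Theorem \ref{th:convergence} use the dynamics only through \eqref{jensen}, which holds equally for sums, and through \eqref{opt}, \eqref{coercive}, \eqref{compare}, \eqref{dissipation}, and \eqref{stability}. Up to positive constant factors, \eqref{dopt}--\eqref{dstability} are the discrete forms of these five relations, in the same order. Both proofs therefore apply with sums in place of integrals and $a_{k}-a_{k-1}$ in place of $\dot{a}$.
\end{proof}

\section{Comparison with arbitrary methods}\label{sec6}

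Theorem \ref{th:exact} requires $\eps$ to be chosen in view of the modulus. One might hope to avoid this by means of inertia, averaging, or feedback. We show that none of these enlarges the families of classes that can be solved, and that this is already decided in the plane.

Let $\PP$ be the set of functions $\Phi$ on $\RR\times\RR$ that are convex and continuous on $\Omega=[-1,1]\times[0,1]$ and equal to $+\infty$ elsewhere. We equip $\PP$ with the Hausdorff distance $d$ between epigraphs. A \emph{stable method} is any sequence of continuous maps $\MM_{k}:\PP\to\RR$. It \emph{solves} $\Phi$ if $\MM_{k}(\Phi)$ converges to some solution of \eqref{P}.

Convergence for $d$ implies epi-convergence. Hence the minimizer of the sum of $\Phi$ and a strongly convex quadratic depends continuously on both summands; see \cite[Theorem 7.33]{RW}. Every algorithm with a fixed starting point, whose steps consist of a fixed finite number of such minimizations and of continuous operations, is therefore stable. This includes \eqref{algo}.

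Describing solvability by pointwise limits of continuous maps goes back to the theory of ill-posed problems; see Vinokurov \cite{Vin}. The proof below uses an adversary in the manner of Nemirovsky and Yudin \cite{NY}. Its particular feature is that one sequence of scales serves all moduli at once.

\begin{theorem}\label{th:universal}
For every stable method there is a function $\eps$ satisfying {\rm(A2)} with the following property. If $w$ is a modulus and the method solves every program in $\PP\cap\CC(w)$, then $w=o(\eps)$. Consequently, the primal components of \eqref{AHP} and \eqref{algo} converge strongly to $\proj_{S}0$ for every program in $\CC(w)$.
\end{theorem}

\begin{proof}
A polyhedral $\Phi\in\PP$ is Lipschitz continuous on $\Omega$. It therefore has a multiplier and belongs to every $\CC(w)$. If the method fails on such a function, there is nothing to prove. Assume that it solves all of them.

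{\it Step 1: choice of the scales.} We construct numbers $1=\mu_{1}\leq\mu_{2}\leq\cdots$. For $s=\pm1$, they define on $\Omega$ the convex functions
\[
\chi_{n}^{s}(x,u)=\max\{0,\,4^{-n}(1-sx)-\mu_{n}u\},\qquad
\psi_{n}^{s}(x,u)=\max\{\chi_{n}^{s}(x,u),\,2\cdot4^{-n}-\mu_{n+1}u\}.
\]
We also set $\psi_{n}^{0}=0$. The function $\chi_{n}^{s}(\cdot,0)$ has the unique minimizer $s$, whereas $\psi_{n}^{s}(\cdot,0)=2\cdot4^{-n}$ is constant.

Suppose that $\mu_{1},\dots,\mu_{n}$ have been chosen. They determine the finitely many polyhedral functions
\[
\Theta_{s_{1},\dots,s_{n}}=\sum_{j<n}\psi_{j}^{s_{j}}+\chi_{n}^{s_{n}},\qquad s_{1},\dots,s_{n-1}\in\{-1,0,1\},\quad s_{n}=\pm1.
\]
For each of them, \eqref{P} has the unique solution $s_{n}$. By convergence and continuity of the method, there are $k_{n}\geq n$ and $\delta_{n}>0$ such that, for all these functions and all $\Phi\in\PP$,
\begin{equation}\label{fooled}
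d(\Phi,\Theta_{s_{1},\dots,s_{n}})\leq\delta_{n}\implies|\MM_{k_{n}}(\Phi)-s_{n}|\leq\frac12.
\end{equation}
Let $L_{n}$ be a common Lipschitz constant of these functions on $\Omega$. We choose $\mu_{n+1}\geq\mu_{n}$ with $(1+L_{n})/\mu_{n+1}\leq\delta_{n}$, which completes the induction. Now put $r_{n}=8^{n}\mu_{n+1}^{2}$ and
\begin{equation}\label{schedule}
\eps(t)=\sum_{n\geq1}\frac{1}{n^{2}}\,\frac{r_{n+1}}{r_{n+1}+t}.
\end{equation}
This function satisfies (A2), and $\eps\geq1/(2n^{2})$ on $[r_{n},r_{n+1}]$.

{\it Step 2: programs on which the method diverges.} For a sequence $\mathbf{s}=(s_{n})$ in $\{-1,0,1\}$, let $\Phi_{\mathbf{s}}=\sum_{n}\psi_{n}^{s_{n}}$. The series converges uniformly on $\Omega$, so $\Phi_{\mathbf{s}}\in\PP$. Suppose that $s_{n}\neq0$, and let $\Theta=\Theta_{s_{1},\dots,s_{n}}$. Then $\Phi_{\mathbf{s}}\geq\Theta$, with equality for $u\geq1/\mu_{n+1}$. If $(x,u,c)$ lies in the epigraph of $\Theta$ and $u<1/\mu_{n+1}$, then $(x,1/\mu_{n+1},c+L_{n}/\mu_{n+1})$ lies in the epigraph of $\Phi_{\mathbf{s}}$. Hence $d(\Phi_{\mathbf{s}},\Theta)\leq\delta_{n}$. By \eqref{fooled}, the sequence $\MM_{k}(\Phi_{\mathbf{s}})$ diverges whenever $\mathbf{s}$ takes both values $1$ and $-1$ infinitely often.

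{\it Step 3: their penalty gap.} The optimal value for $\Phi_{\mathbf{s}}$ is $\sum_{s_{n}\neq0}2\cdot4^{-n}$. For $s_{n}\neq0$, we have on $\Omega$
\[
2\cdot4^{-n}-\psi_{n}^{s_{n}}(x,u)-2^{-n}\frac{r}{2}u^{2}\leq\min\Big\{2\cdot4^{-n},\frac{2^{n}\mu_{n+1}^{2}}{2r}\Big\}.
\]
Summing over $n$ shows that
\begin{equation}\label{advgap}
\omega(r)\leq2\sum_{s_{n}\neq0}4^{-n}\min\{1,r_{n}/r\}.
\end{equation}

{\it Step 4: conclusion.} Let $w$ be a modulus such that the method solves every program in $\PP\cap\CC(w)$. Suppose that $w(r_{n})\geq2^{-n}$ for all $n$ in an infinite set $I$. By the two monotonicity properties of a modulus,
\[
w(r)\geq2^{-n}\min\{1,r_{n}/r\}\quad\forall r>0,\ n\in I.
\]
Let $\mathbf{s}$ alternate between $1$ and $-1$ along $I$ and vanish elsewhere. Then \eqref{advgap} gives $\omega\leq2w$, so $\Phi_{\mathbf{s}}\in\PP\cap\CC(w)$. This contradicts Step 2. Hence, for all large $n$, we have $w<2^{-n}$ on $[r_{n},r_{n+1}]$, and so $w=o(\eps)$. Theorems \ref{th:convergence} and \ref{th:discrete} give the last assertion.
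\end{proof}

\begin{corollary}\label{co:families}
For any set $\mathcal{W}$ of moduli, the following are equivalent:
\begin{enumerate}[(i)]
\item some stable method solves every program in $\PP\cap\bigcup_{w\in\mathcal{W}}\CC(w)$;
\item there is a positive function $w^{*}$ with limit zero such that $w=\OO(w^{*})$ for each $w\in\mathcal{W}$;
\item there is a function $\eps$ satisfying {\rm(A2)} with which \eqref{AHP} solves $\CC(w)$ for each $w\in\mathcal{W}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Each of {\it(i)} and {\it(iii)} implies {\it(ii)} with $w^{*}=\eps$, by Theorem \ref{th:universal} and Theorem \ref{th:exact} respectively. Assume {\it(ii)}. Choose an increasing sequence $r_{n}\to+\infty$ with $w^{*}\leq2^{-n}$ on $[r_{n},+\infty[$, and define $\eps$ by \eqref{schedule}. Then $w=o(\eps)$ for each $w\in\mathcal{W}$. Theorem \ref{th:convergence} gives {\it(iii)}. Theorem \ref{th:discrete} gives {\it(i)}, since \eqref{algo} is stable.
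\end{proof}

Condition {\it(ii)} holds for every countable set $\{w_{j}\}$, with $w^{*}=\sum_{j}2^{-j}w_{j}/w_{j}(1)$ on $[1,+\infty[$. It fails for the set of all moduli, because the function $\eps$ built from $w^{*}$ in the last proof is itself a modulus.

\begin{remark}
For moduli with $w(r)\geq r^{-1/3}$, Theorem \ref{th:universal} also holds for discontinuous methods that use an exact proximal oracle. By this we mean that $\MM_{k}(\Phi)$ is computed, by arbitrary deterministic rules, from finitely many adaptive queries. Each query returns the minimizer and the minimum of $\Phi+q$, for a strongly convex function $q:\RR^{2}\to\RR$ chosen by the method.

To see this, subtract $\sqrt{u}$ from all the functions $\Theta$ and $\Phi_{\mathbf{s}}$. The modified functions $\Theta$ belong to $\CC(r^{-1/3})$, so we may assume that the method solves them. For these functions, every query returns a point with $u>0$. Choose $\mu_{n+1}$ so that $u\geq1/\mu_{n+1}$ at the finitely many points returned while computing the values $\MM_{k_{n}}(\Theta)$. The same answers are then returned for $\Phi_{\mathbf{s}}$, which replaces \eqref{fooled}. In Step 4, the bound on the penalty gap becomes $\omega(r)\leq2w(r/2)+Cr^{-1/3}=\OO(w(r))$.
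\end{remark}

\section*{Appendix}
\renewcommand\thetheorem{A.\arabic{theorem}}\setcounter{theorem}{0}

Two known results were used above. The first is a special case of the existence theory of Crandall and Pazy \cite{CrP} for time-dependent operators with a fixed domain; see also Br\'ezis \cite[Chapter III]{Bre}.

\begin{lemma}\label{app:exist}
Let $T$ be a maximally monotone operator on a real Hilbert space, let $P$ be an orthogonal projection, and let $\eps:[t_{0},+\infty[\ \to[0,+\infty[$ be continuously differentiable. For each $z_{0}\in\dom T$, there is a unique locally absolutely continuous curve $z$ with $z(t_{0})=z_{0}$ and $\dot{z}+T(z)+\eps(t)Pz\ni0$ for almost every $t\geq t_{0}$.
\end{lemma}

The second is the error bound of Sturm \cite{Stu}, combined with his bound $n-1$ on the singularity degree.

\begin{lemma}\label{app:sturm}
Let $F=\{x\succeq0:Ax=b\}$ be a non-empty set of symmetric $n\times n$ matrices, and let $B$ be a bounded set of positive semidefinite matrices of order $n$. There is a constant $C$ such that
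\[
\dist(x,F)\leq C\norm{Ax-b}^{2^{1-n}}\quad\forall x\in B.
\]
\end{lemma}

\end{document}
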